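\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}{Example}

\begin{document}

\title[A Change-Point Test with Guaranteed Level]{A Rank Test for Change Points with Guaranteed Level for All Covariances under Piecewise Monotone Gaussian Subordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Change-point tests for long range dependent data are usually justified by a limit theorem for one fixed process. For any given $K$, we construct a Wilcoxon-type test that keeps its level for every sample size and every series $G(\xi_t)$, where $(\xi_t)$ is an arbitrary stationary Gaussian sequence and $G$ has at most $K$ monotone pieces. Ties, heavy tails, higher Hermite ranks and non-ergodic sequences are all allowed. If the covariances decay polynomially and the noise is not constant, the test detects well separated level shifts at the same rate as the Wilcoxon test with known nuisance parameters. If the guarantee is required for all $K$ at once, then no test has average power above seven times its level against a shift in independent noise, however high. The main tool is an inverse theorem: a Gaussian sequence that looks weakly dependent after clipping, with non-negligible probability, is the sum of a nearly periodic and a weakly dependent sequence. Our critical values do not depend on the sample size, but we do not evaluate them numerically.
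\end{abstract}

\maketitle

\section{Introduction}

\subsection{Long Range Dependence and Change Points}

A stationary time series with slowly decaying correlations can stay on one side of its mean for a long time, and is then easily mistaken for a series with a structural break. The problem of separating the two explanations arises in hydrology, climatology and economics, see Diebold and Inoue \cite{DI}, Berkes, Horv\'ath, Kokoszka and Shao \cite{BHKS} and the data examples of Betken and Wendler \cite{BW}.

We study it for subordinated Gaussian processes. The observations are
\begin{equation}\label{model}
X_t=\mu_t+G(\xi_t),\qquad t=1,\ldots,n,
\end{equation}
where $(\xi_t)_{t\in\Z}$ is a centered stationary Gaussian sequence with covariance function $\gamma$. Both $\gamma$ and the function $G$ are unknown, and the hypothesis is
\begin{equation*}
\mathbf{H}:\ \mu_1=\ldots=\mu_n .
\end{equation*}
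The classical theory assumes $\gamma(0)=1$ and $\gamma(k)=k^{-D}L_\gamma(k)$ with $D>0$ and $L_\gamma$ slowly varying. With $H_j$ denoting the Hermite polynomials, let
\begin{equation}\label{rank}
r:=\min\big\{j\geq1:\ \E\big[1_{\{G(\xi_1)\leq x\}}H_j(\xi_1)\big]\neq0\text{ for some }x\big\}
\end{equation}
be the Hermite rank. For $rD<1$, Dehling, Rooch and Taqqu \cite{DRT13,DRT17} found the limit of the Wilcoxon change-point statistic under $\mathbf{H}$ and under local shifts of order $n^{-rD/2}L_\gamma(n)^{r/2}$. Their test requires knowledge of $D$, $r$ and $L_\gamma$.

\subsection{Uniform Validity}

These nuisance parameters have been removed step by step. Self-normalization eliminates the scaling (Shao \cite{Shao}, Betken \cite{Betken}). Betken and Wendler \cite{BW} showed that subsampling estimates the remaining limit law, with regularity conditions on $\gamma$ but none on $G$. They also treated data with ties for piecewise monotone $G$. Related theorems are due to Bai, Taqqu and Zhang \cite{BTZ}, and Bai and Taqqu \cite{BT} admitted all block lengths of order $o(n)$. Heinrichs and Mies \cite{HM} have recently extended self-normalization to non-stationary errors.

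All of these results are asymptotic. They do not bound the probability of a false rejection over the unknown $\gamma$ and $G$ at any given sample size. For the self-normalized Wilcoxon statistic itself, no constant critical value can do so.

\begin{Exa}[Clipped Wave]\label{wave}
Let $\xi_t=Z_0\cos(\frac{\pi t}{2n})+Z_1\sin(\frac{\pi t}{2n})$ with independent standard normal $Z_0,Z_1$, and let $G=1_{(0,\infty)}$. The series $G(\xi_t)$ is stationary. Yet for each $k<n$, with probability $1/(4n)$, the sample consists of $k$ zeros followed by $n-k$ ones. The self-normalizer of \cite{BW} then vanishes at $k$, while the numerator does not. So the statistic is infinite with a probability bounded away from zero.
\end{Exa}

Finite sample guarantees are known in two other settings. Rank and permutation methods provide them for independent data, see Peng et al.\ \cite{ARC} for a recent example. For linear regression with stationary Gaussian errors, Preinerstorfer and P\"otscher \cite{PP16} showed that autocorrelation robust tests often have size one. P\"otscher and Preinerstorfer \cite{PP18} then gave conditions under which a critical value, depending on the design, controls the size over all spectral densities. This is the closest earlier work known to us. It concerns errors that are observed linearly, whereas in \eqref{model} the Gaussian sequence is seen through an unknown function that need not be invertible.

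We show that a guarantee over all covariances is possible in model \eqref{model} if the number of monotone pieces of $G$ is bounded. For polynomially decaying covariances it costs nothing in the rate of detection, compared with the Wilcoxon test for known parameters. We also show that the bound on the number of pieces cannot be dropped. The theorems are stated in Section \ref{sec:main}. Section \ref{sec:appl} discusses detection rates and the case of an unknown number of pieces, and Section \ref{sec:proof} contains the proofs.

\section{Main Results}\label{sec:main}

\subsection{Statement of the Theorems}

We call a binary sequence $y_1,\ldots,y_b$ with mean $\bar y$ \emph{$s$-noisy} if $1/s\leq\bar y\leq1-1/s$ and
\begin{equation}\label{noisy}
|\hat c(k)|\leq sk^{-1/s}\ \text{ for }1\leq k<b,\qquad
\hat c(k):=\frac1b\sum_{t=1}^{b-k}(y_t-\bar y)(y_{t+k}-\bar y).
\end{equation}
For an integer $2\leq s\leq n$, put $b=\lfloor n/s\rfloor$ and $B_j=\{(j-1)b+1,\ldots,jb\}$. The Wilcoxon statistics of adjacent blocks are
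\begin{equation*}
W_j:=\frac1{b^2}\sum_{t\in B_j}\sum_{t'\in B_{j+1}}\sgn(X_{t'}-X_t),\qquad j=1,\ldots,s-1,
\end{equation*}
where $\sgn(0)=0$. Let $E_{n,s}$ be the event that $(1_{\{X_t\leq x\}})_{t\in B_1}$ is $s$-noisy for some $x\in\R$. Our test statistic is
\begin{equation*}
T_{n,s}:=\frac{\max_j|W_j|}{\min_j|W_j|+n^{-1/2}}\,1_{E_{n,s}},
\end{equation*}
and $T_{n,s}:=0$ for $s>n$. It depends on the data only through their ranks. The level of the test needs a single assumption.

\begin{Assumption}\label{A1}
$(\xi_t)_{t\in\Z}$ is a centered stationary Gaussian sequence, and $\R$ can be partitioned into at most $K$ intervals on each of which $G$ is monotone.
\end{Assumption}

The function $G$ may have jumps and flat parts, and intervals may be single points. Nothing is required of $\gamma$, and both $\gamma$ and $G$ may depend on $n$. The next two assumptions are used only for the power.

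\begin{Assumption}\label{A2}
$\gamma$ and $G$ do not depend on $n$. We have $\gamma(0)=1$ and $\gamma(k)=\mathcal{O}(k^{-\beta})$ for some $\beta>0$. The function $G$ is measurable, and $G(\xi_1)$ is not almost surely constant.
\end{Assumption}

\begin{Assumption}\label{A3}
There is at least one change point, that is, an index $k$ with $\mu_k\neq\mu_{k+1}$. For some $\tau>0$ not depending on $n$, the change points have distance at least $\tau n$ from each other and from $0$ and $n$.
\end{Assumption}

With $r$ from \eqref{rank}, we write
\begin{equation*}
h_n:=\max_{k<n}|\mu_{k+1}-\mu_k|,\qquad v_n:=\Big(\frac1n\sum_{|k|<n}|\gamma(k)|^r\Big)^{1/2}.
\end{equation*}

\begin{Thm}\label{main}
For each $\alpha\in(0,1)$ there are finite constants $u_2,u_3,\ldots$ with the following properties. Let $K\geq1$, and reject $\mathbf{H}$ if $T_{n,s}>u_s$ for some $s\geq\max\{K,2\}$.
\begin{enumerate}
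\item Under $\mathbf{H}$ and Assumption \ref{A1}, the probability of rejection is at most $\alpha$ for every $n$.
\item Under Assumptions \ref{A2} and \ref{A3}, the probability of rejection tends to $1$ if $h_n/v_n\to\infty$.
\end{enumerate}
\end{Thm}

The test does not use $\beta$, $r$ or $\tau$. The constants $u_s$ that come out of our proof are far too large for data analysis. The theorem thus settles what can be guaranteed in this model, and it leaves the search for practical critical values open.

The one quantity that the test does use is the bound $K$. This is unavoidable.

\begin{Thm}\label{imposs}
Fix $n$, and let $\varphi:\R^n\to[0,1]$ be any test with level $\alpha$ under $\mathbf{H}$ and Assumption \ref{A1} for all $K$ simultaneously. Then, for every $h\in\R$ and all independent and identically distributed $e_1,\ldots,e_n$,
\begin{equation*}
\frac1n\sum_{k=1}^{n-1}\E\varphi\big((e_t+h1_{\{t>k\}})_{t\leq n}\big)\leq7\alpha .
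\end{equation*}
\end{Thm}

Theorem \ref{main} rests on a structural result. Let $\mathcal{A}_s$ be the class of unions of at most $s$ intervals, and let $\|\cdot\|$ denote the $L^2$-norm of a random variable.

\begin{Thm}\label{inverse}
For $s\geq2$ and $\epsilon>0$ there are positive integers $L,q,b_0$ and constants $c,C>0$ such that the following holds for all $b\geq b_0$ and all centered stationary Gaussian sequences $(\xi_t)$. Suppose that, with probability at least $\epsilon$, there is a set $A\in\mathcal{A}_s$ for which $1_A(\xi_1),\ldots,1_A(\xi_b)$ is $s$-noisy. Then $\xi_t=\zeta_t+\sigma\eta_t$, where $\sigma>0$, the sequences $(\zeta_t)$ and $(\eta_t)$ are independent, centered, stationary and Gaussian, $\Var(\eta_0)=1$, and
\begin{equation}\label{structure}
\max_{|k|\leq sb,\ k\in L\Z}\|\zeta_k-\zeta_0\|\leq C\sigma b^{-c},\qquad
\sum_{|k|\leq sb}|\corr(\eta_0,\eta_k)|^q\leq C .
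\end{equation}
\end{Thm}

The sample autocovariances in \eqref{noisy} need not be close to any population quantity, since the sequence need not be ergodic. By Maruyama's theorem \cite{Maruyama}, ergodicity is obstructed by atoms of the spectral measure. Theorem \ref{inverse} says that the only obstruction which clipping can hide is a nearly periodic component of bounded period. Once we condition on this component, the $W_j$ are polynomials of bounded degree in Gaussian variables, up to an error of order $n^{-1/2}$. Such a polynomial is rarely much smaller than its $L^2$-norm, and this controls the denominator of $T_{n,s}$.

Two ideas in the proofs are borrowed. Splitting a sequence into a structured and a uniform part, and measuring the former in the Wiener algebra, is a standard device of additive combinatorics, see Gowers \cite{Gowers}. The treatment of the tail of a Hermite expansion goes back to Breuer and Major \cite{BM} and Arcones \cite{Arcones}.

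\subsection{Examples for the Assumptions}

\begin{Exa}[Marginal Distributions]
Every distribution function $F$ arises with $K=1$ from $G=F^{-1}\circ\Phi$, where $\Phi$ is the standard normal distribution function. This covers Pareto variables, counts, binary data and series with many zeros, such as the Ethernet traffic analyzed in \cite{BW}. Polynomials of degree at most $K$ also satisfy Assumption \ref{A1}. The function $G(x)=x^2$ has $K=2$ and Hermite rank $r=2$.
\end{Exa}

\begin{Exa}[Hidden Periodicity]
Let $\xi_t=(-1)^tZ+\eta_t$ with independent standard normal variables $Z,\eta_1,\eta_2,\ldots$, and let $A=[-1,1]$. Given $Z$, the indicators $1_A(\xi_t)$ are independent and identically distributed. So the periodic component in Theorem \ref{inverse} does occur, it need not be small, and one cannot take $L=1$.
\end{Exa}

\begin{Exa}[Two Gaussian Arguments]
Theorem \ref{main} has no analogue for functions of two Gaussian sequences, even if they are monotone in each argument. Take the wave $(\xi_t)$ of Example \ref{wave} and an independent Gaussian white noise $(\eta_t)$. For each $k<n$, with probability $1/(4n)$, the series $h1_{\{\xi_t>0\}}+F^{-1}(\Phi(\eta_t))$ is independent noise with a shift of height $h$ after time $k$. A test with level $\alpha$ for this series has average power at most $4\alpha$, in the sense of Theorem \ref{imposs}.
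\end{Exa}

\section{Applications}\label{sec:appl}

\subsection{Detection Rates under Long Range Dependence}

Let $\gamma(k)=k^{-D}L_\gamma(k)$. By Karamata's theorem, $v_n$ has the order $n^{-rD/2}L_\gamma(n)^{r/2}$ if $rD<1$. This is the order of the local alternatives in \cite{DRT17}, where $D$, $r$ and $L_\gamma$ are known. If $rD>1$, then $v_n$ has the order $n^{-1/2}$. One test covers both regimes and the boundary case $rD=1$.

For Gaussian observations in the standard models, the rate cannot be improved. Let $G$ be the identity, and let the spectral density be at least a constant times $|\lambda|^{D-1}$, with $0<D\leq1$. By Parseval's identity and the Cauchy--Schwarz inequality, the squared Mahalanobis norm of a step of height $h$ is at most
\begin{equation*}
Ch^2\int_{-\pi}^{\pi}\min\{n,|\lambda|^{-1}\}^2|\lambda|^{1-D}\,d\lambda\leq C'h^2n^{D}.
\end{equation*}
So even a test that knows $\gamma$ has no asymptotic power beyond its level if $h_n=o(n^{-D/2})$. For fractional Gaussian noise and FARIMA$(0,d,0)$ processes with long memory, and for white noise, this is the condition $h_n=o(v_n)$. We make no claim of optimality for nonlinear $G$.

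\subsection{An Unknown Number of Pieces}

Without a bound on $K$, Theorem \ref{imposs} rules out a useful finite sample guarantee. An asymptotic guarantee that is uniform in the covariance remains possible, with an arbitrarily small loss in the rate.

\begin{Cor}\label{cor}
For every sequence $\omega_n\to\infty$ there is a sequence of rank tests with the following properties. For each $K$, the supremum of the rejection probability under $\mathbf{H}$ and Assumption \ref{A1} tends to $0$. Under Assumptions \ref{A2} and \ref{A3}, the rejection probability tends to $1$ if $h_n\geq\omega_nv_n$.
\end{Cor}

\section{Proofs}\label{sec:proof}

\subsection{Auxiliary Results}

We use three known facts about Gaussian vectors.

\smallskip
\noindent(F1) Let $U,U'$ be jointly Gaussian vectors, and let $\varrho$ be the largest correlation between a linear form in $U$ and a linear form in $U'$. If $F(U)$ and $F'(U')$ are square integrable, and each is orthogonal to all polynomials of degree less than $q$ in its own argument, then
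\begin{equation*}
|\E[F(U)F'(U')]|\leq\varrho^q\|F(U)\|\,\|F'(U')\| .
\end{equation*}
The case $q=1$ is due to Kolmogorov and Rozanov \cite{KR}. The general case follows by expanding in Hermite polynomials of the canonical variables, compare \cite{Arcones}. If $U$ and $U'$ are pairs whose inner correlations are at most $1-\kappa$ in absolute value, then $\varrho$ is at most $2/\kappa$ times the largest of the four absolute cross-correlations.

\smallskip
\noindent(F2) (Carbery and Wright \cite{CW}) If $\Pi$ is a polynomial of degree at most $q$ in a Gaussian vector and $\|\Pi\|>0$, then $P(|\Pi|\leq u\|\Pi\|)\leq C_0qu^{1/q}$ for all $u>0$, with an absolute constant $C_0$.

\smallskip
\noindent(F3) (Chen, Dafnis and Paouris \cite[Theorem 1]{CDP}) Let $U_1,\ldots,U_m$ be centered, jointly Gaussian vectors with joint covariance matrix $\Sigma=(\Sigma_{ij})$. If $\Sigma\leq p\,\mathrm{diag}(\Sigma_{11},\ldots,\Sigma_{mm})$, then $\E\prod_if_i(U_i)\leq\prod_i(\E f_i(U_i)^p)^{1/p}$ for all measurable $f_i\geq0$.

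\smallskip
The first lemma shows that a stationary Gaussian sequence can cluster only by being nearly periodic.

\begin{Lem}\label{cluster}
Let $R$ and $N\geq8R^2$ be positive integers, $\ell=(4R)!$ and $\epsilon>0$. Let $(\zeta_t)$ be centered, stationary and Gaussian. Suppose that, with probability at least $\epsilon$, some interval of length $\delta>0$ contains $\zeta_t$ for at least $N/R$ indices $t\in\{1,\ldots,N\}$. Then, with $C$ depending only on $R$ and $\epsilon$,
\begin{equation*}
\|\zeta_{\ell g}-\zeta_0\|\leq C(1+g/N)\delta\qquad\text{for all }g\geq1 .
\end{equation*}
\end{Lem}

\begin{proof}
Put $J=4R$ and $g_0=\lfloor N/(2RJ)\rfloor\geq1$, and let $g\leq g_0$. After discarding fewer than $Jg\leq N/(2R)$ indices, we can partition $\{1,\ldots,N\}$ into at most $N/J$ arithmetic progressions of length $J$ and step $g$. On the event in the statement, these progressions contain at least $N/(2R)=2N/J$ indices of the cluster. So there are at least $N/J$ pairs $t<t'$ in a common progression with $|\zeta_t-\zeta_{t'}|\leq\delta$.

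The total number of pairs in a common progression is at most $NJ$. Hence one of them satisfies $P(|\zeta_t-\zeta_{t'}|\leq\delta)\geq\epsilon/J^2$. By the bound on the normal density, $\|\zeta_{jg}-\zeta_0\|\leq J^2\delta/\epsilon$ for some $1\leq j<J$. Since $j$ divides $\ell$, stationarity and the triangle inequality give $\|\zeta_{\ell g}-\zeta_0\|\leq\ell J^2\delta/\epsilon$. A larger $g$ is a sum of $\lceil g/g_0\rceil$ integers not exceeding $g_0$.
\end{proof}

\begin{Lem}\label{smooth}
There are $c>0$ and an integer $M\geq2s$, depending only on $s$, with the following properties. Let $A\in\mathcal{A}_s$, $1/s\leq y\leq1-1/s$ and $f=1_A-y$. Put $\psi(z)=\E f(z+Z)$ for a standard normal $Z$.
\begin{enumerate}
\item If $Z,Z'$ are jointly standard normal with correlation $\rho\geq0$, then for all $z$ we have $\E[f(z+Z)f(z+Z')]\geq c\rho^{2s}$.
\item The function $\psi$ has at most $M$ real zeros. For $0<\delta\leq1$, the set $\{|\psi|<c\delta^{2s}\}$ is covered by $M$ intervals of length $\delta$.
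\end{enumerate}
\end{Lem}

\begin{proof}
We have $\psi^{(j)}(z)=\E[f(z+Z)H_j(Z)]$, so $|\psi^{(j)}|\leq\sqrt{j!}$. There is a polynomial $Q\neq0$ of degree at most $2s$ that has the same sign as $f(z+\cdot)$ almost everywhere. As $|f|\geq1/s$, it satisfies $\E[f(z+Z)Q(Z)]\geq\E|Q(Z)|/s$. Expand $Q$ in Hermite polynomials. Since all norms on the polynomials of degree at most $2s$ are equivalent, we get
\begin{equation}\label{deriv}
\max_{0\leq j\leq2s}|\psi^{(j)}(z)|\geq c_1>0\qquad\text{for all }z .
\end{equation}
By Mehler's formula, the expectation in part (1) equals $\sum_{j\geq0}\psi^{(j)}(z)^2\rho^j/j!$. This proves part (1).

For part (2), note that $|\psi|\geq1/(2s)$ outside a bounded distance from the endpoints of $A$. By \eqref{deriv} and the upper bounds on the derivatives, the remaining set is covered by boundedly many intervals of length at most $1$, on each of which $|\psi^{(j)}|\geq c_1/2$ for one $j\leq2s$. Take $j+1$ points $z_i$ in such an interval with mutual distances at least $\delta$. The divided difference of $\psi$ at these points is at least $c_1/(2\,j!)$ and at most $(j+1)\delta^{-j}\max_i|\psi(z_i)|$ in absolute value. Hence $\max_i|\psi(z_i)|\geq c\delta^{2s}$. So each of the intervals contains at most $2s$ zeros, and at most $2s$ points of any $\delta$-separated subset of $\{|\psi|<c\delta^{2s}\}$. A maximal such subset yields the covering.
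\end{proof}

\begin{Lem}\label{GC}
Let $(\eta_t)$ be stationary and Gaussian with standard normal marginals and correlation function $\rho$, and put $\bar\rho=b^{-1}\sum_{|i|<b}|\rho(i)|$. Let $U_t=z_t+\sigma\eta_t$ and $|a_t|\leq1$, with deterministic $z_t,a_t$ and $\sigma>0$. Let $0\leq k<b$, where $k=0$ or $|\rho(k)|\leq1-\kappa$. Then
\begin{equation*}
\E\sup_{A,A'\in\mathcal{A}_s}\Big|\frac1b\sum_{t=1}^{b-k}a_t\big(1_A(U_t)1_{A'}(U_{t+k})-P(U_t\in A,U_{t+k}\in A')\big)\Big|\leq C\bar\rho^{\,1/4},
\end{equation*}
with $C$ depending only on $s$ and $\kappa$.
\end{Lem}

\begin{proof}
By linearity, we may assume that $a_t\geq0$ and that $A,A'$ are left half-lines, including $\emptyset$ and $\R$. For fixed $A,A'$, the variance of the average is at most $C\bar\rho$ by (F1). Let $m=\lceil\bar\rho^{\,-1/4}\rceil$, and take as endpoints the quantiles of order $0,1/m,\ldots,1$ of the continuous distribution $b^{-1}\sum_{t\leq b}P(U_t\in\cdot)$. The maximum over these $(m+1)^2$ pairs has expectation at most $Cm\bar\rho^{\,1/2}$. By monotonicity, the supremum exceeds this maximum by at most $2/m$.
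\end{proof}

\subsection{Proof of the Inverse Theorem}

Throughout the proof of Theorem \ref{inverse}, the constants $c,C$ depend only on $s$ and $\epsilon$ and may change from line to line, and $b$ is large. A quantity is \emph{small} if its absolute value is at most $Cb^{-c}$. An event holds \emph{with high probability} if its probability tends to $1$ as $b\to\infty$, at a rate depending only on $s$ and $\epsilon$.

Let $E$ be the event in the theorem. On $E$, let $A$ be a corresponding set. Only the trace of $A$ on $\xi_1,\ldots,\xi_b$ matters, so we may take its intervals to be open, with disjoint closures and with endpoints different from these values. Put $Y_t=1_A(\xi_t)$, and let $y$ be the mean of $Y_1,\ldots,Y_b$. The exceptional events below do not depend on $A$ or $y$. By \eqref{noisy}, we have on $E$
\begin{equation}\label{fourier}
\sup_\lambda\Big|\frac1b\sum_{t=1}^b(Y_t-y)e^{it\lambda}\Big|^2\leq\frac1b\sum_{|k|<b}|\hat c(|k|)|\leq Cb^{-1/s}.
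\end{equation}

\emph{Step 1: Fixing the scale.} Write $d(k)=\|\xi_k-\xi_0\|$ and $k_0=(4s^3)^s$, and let $k_0\leq k\leq b/2$. Since $|Y_t-y|\geq1/s$, we have on $E$
\begin{equation*}
\sum_{t=1}^{b-k}(Y_t-Y_{t+k})^2\geq\frac{2(b-k)}{s^2}-2b\,\hat c(k)\geq\frac b{2s^2}.
\end{equation*}
In particular $d(k)>0$. By Markov's inequality, outside an event of probability $\epsilon/2$, at most $b/(4s^2)$ indices $t$ satisfy $|\xi_{t+k}-\xi_t|>Cd(k)$. If $Y_t\neq Y_{t+k}$, then one of the at most $2s$ endpoints of $A$ lies between $\xi_t$ and $\xi_{t+k}$. So with probability at least $\epsilon/2$, some interval of length $2Cd(k)$ contains $\xi_t$ for at least $b/(8s^3)$ indices $t\leq b$.

Lemma \ref{cluster} now gives $d(L_1g)\leq Cd(k)$ for all $g\leq b$, with $L_1=(32s^3)!$. We rescale $(\xi_t)$ so that the minimum of $d(k)$ over $k_0\leq k\leq b/2$ equals $1$. Then
\begin{equation}\label{scale}
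d(k)\geq1\quad(k_0\leq k\leq b/2),\qquad d(L_1g)\leq C\quad(1\leq g\leq b).
\end{equation}

\emph{Step 2: Splitting the spectrum.} Write $\xi_t=\int e^{it\lambda}d\mathcal{Z}(\lambda)$, with spectral measure $\nu$. Let $\omega=\omega(\lambda)\in(-\pi,\pi]$ be congruent to $L_1\lambda$ modulo $2\pi$. Averaging $d(L_1g)^2=2\int(1-\cos g\omega)\,d\nu$ over $1\leq g\leq b$ gives
\begin{equation}\label{mass}
\int\min\{1,b^2\omega^2\}\,d\nu\leq C .
\end{equation}
Take $M$ from Lemma \ref{smooth}, and put $\theta=b^{-1/(4sM)}$. Consider the symmetric sets $\Gamma_j=\{\lambda:j\leq b|\omega|<j+1\}$, and call $\Gamma_j$ \emph{heavy} if $j=0$ or $\nu(\Gamma_j)>\theta$. Let $\zeta_t$ be the part of the spectral integral over the heavy sets. Write the remainder as $\sigma\eta_t$ with $\Var(\eta_t)=1$; if $\sigma=0$, let $(\eta_t)$ be an independent white noise. The two sequences are independent and stationary, and $\sigma\leq C$ by \eqref{mass}.

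Let $\rho$ be the correlation function of $(\eta_t)$. The spectral measure $\nu'$ of $(\sigma\eta_t)$ gives mass at most $C\theta$ to each arc of length $1/b$. The Fej\'er kernel $F_{2b}(x)=\sum_k(1-\frac{|k|}{2b})_+e^{ikx}$ is at most $Cb/(1+b^2x^2)$ on $[-\pi,\pi]$. Hence
\begin{equation}\label{rhobar}
\frac{\sigma^4}b\sum_{|k|<b}\rho(k)^2\leq\frac2b\iint F_{2b}(\lambda-\lambda')\,d\nu'(\lambda)\,d\nu'(\lambda')\leq C\theta\sigma^2 .
\end{equation}
So the quantity $\bar\rho$ of Lemma \ref{GC} is small whenever $\sigma\geq\theta^{1/4}$.

Let $N=\lfloor b/L_1\rfloor$, $\zeta_*=\mathcal{Z}(\Gamma_0)$ and $w_t=\zeta_{L_1t}-\zeta_*$ for $1\leq t\leq N$. The variable $\zeta_*$ is a function of the sequence $(\zeta_t)$. By \eqref{mass}, $\E w_t^2\leq C$.

For $x\in\mathbb{C}^N$, let $\|x\|_*$ be the infimum of the total variations of the complex measures $m$ with $x_t=\int e^{it\omega}dm(\omega)$ for $1\leq t\leq N$. This norm is submultiplicative under pointwise products. Moreover $\|(t/b)_t\|_*\leq C$, because a triangular wave has an absolutely convergent Fourier series. On the part of $\Gamma_j$ where $\omega$ has a given sign, we expand
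\begin{equation*}
e^{it\omega}=e^{\pm itj/b}\sum_{l\geq0}\frac{(it/b)^l}{l!}\,(b\omega\mp j)^l,\qquad|b\omega\mp j|\leq1 .
\end{equation*}
The integral of $(b\omega\mp j)^l$ with respect to $\mathcal{Z}$ over this part has $L^2$-norm at most $\nu(\Gamma_j)^{1/2}$. For $j=0$, the term $l=0$ has been subtracted in $w_t$, and the other integrals have norm at most $C$ by \eqref{mass}. For heavy sets with $j\geq1$ we have $\nu(\Gamma_j)^{1/2}\leq\theta^{-1/2}\nu(\Gamma_j)$. Therefore $\E\|w\|_*\leq C\theta^{-1/2}$. It follows that, with high probability,
\begin{equation}\label{good}
\|w\|_*\leq\theta^{-1},\qquad\max_{t\leq N}|w_t|\leq\log b,\qquad\max_{t\leq b}|\eta_t|\leq\log b .
\end{equation}

The indicator of $L_1\Z$ is an average of characters, so the bound \eqref{fourier} also holds for the sum of $(Y_{L_1t}-y)e^{it\omega}$ over $t\leq N$. On $E$ and under \eqref{good}, we conclude that for $0\leq j\leq M$
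\begin{equation}\label{moments}
\Big|\frac1b\sum_{t=1}^N(Y_{L_1t}-y)w_t^j\Big|\leq Cb^{-1/(2s)}\theta^{-M}=Cb^{-1/(4s)} .
\end{equation}

\emph{Step 3: The heavy part is nearly periodic.} Call a polynomial \emph{normalized} if it has the form
\begin{equation*}
Q(x)=\pm\prod_i\frac{x-z_i}{1+|z_i|}
\end{equation*}
with at most $M$ real roots $z_i$. The absolute values of its coefficients sum to at most $1$. So by \eqref{moments}, the average $b^{-1}\sum_{t\leq N}(Y_{L_1t}-y)Q(w_t)$ is small for all normalized $Q$ simultaneously. Also, if $Q(x)$ is small and $|x|\leq\log b$, then one of the factors is small, and hence $x$ is at a small distance from a root. We work on $E$, assume \eqref{good} and distinguish two cases.

Suppose first that $\sigma\leq\theta^{1/4}$. Choose a normalized $Q$ that has the same sign as $1_A(\zeta_*+\cdot)-y$. Then
\begin{equation*}
(Y_{L_1t}-y)\,Q(w_t+\sigma\eta_{L_1t})\geq\frac1s\,|Q(w_t+\sigma\eta_{L_1t})| .
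\end{equation*}
By \eqref{good}, the differences $Q(w_t+\sigma\eta_{L_1t})-Q(w_t)$ are uniformly small. Thus $b^{-1}\sum_{t\leq N}|Q(w_t)|$ is small, and at least half of the $w_t$ are at a small distance from a root of $Q$.

Now suppose that $\sigma>\theta^{1/4}$, and let $\psi(z)=\int1_A(z+\sigma x)\,d\Phi(x)-y$. Apply Lemma \ref{GC} conditionally on $(\zeta_t)$, with $k=0$, with the weight $(w_t/\log b)^j$ at the index $L_1t$, and with weight zero elsewhere. It shows that, with high probability, replacing $Y_{L_1t}-y$ by $\psi(\zeta_{L_1t})$ changes the averages in \eqref{moments} by small amounts, uniformly in $A$ and $y$. By Lemma \ref{smooth}(2), applied to the set $A/\sigma$, there is a normalized $Q$ with $\psi(\zeta_*+x)Q(x)\geq0$ for all $x$. Hence
\begin{equation*}
\frac1b\sum_{t=1}^N|\psi(\zeta_{L_1t})|\,|Q(w_t)|
\end{equation*}
is small. For at least half of the indices $t$, one of the two factors is therefore small. If it is the second factor, then $w_t$ is at a small distance from a root. If it is the first, then Lemma \ref{smooth}(2) and $\sigma\leq C$ place $\zeta_{L_1t}$ in one of $M$ intervals of small length.

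In both cases, with probability at least $\epsilon/2$, some interval of small length contains $\zeta_{L_1t}$ for at least $N/(4M)$ indices $t\leq N$. We apply Lemma \ref{cluster} to $(\zeta_{L_1t})_t$ and put $L=L_1\cdot(16M)!$. This gives
\begin{equation}\label{periodic}
\|\zeta_k-\zeta_0\|\leq Cb^{-c}\qquad\text{for }k\in L\Z,\ |k|\leq sb .
\end{equation}

\emph{Step 4: Positive correlations of $(\eta_t)$.} Let $k\in L\Z$ with $k_0\leq k\leq b/2$. By \eqref{scale},
\begin{equation*}
1\leq d(k)^2=\|\zeta_k-\zeta_0\|^2+2\sigma^2(1-\rho(k)).
\end{equation*}
In view of \eqref{periodic} and $\sigma\leq C$, this implies $\sigma\geq1/C$ and $\rho(k)\leq1-1/C$. The first inequality in \eqref{structure} follows, and $\bar\rho$ is small by \eqref{rhobar}.

Assume that $\rho(k)\geq0$, and put $f=1_A-y$. Apply Lemma \ref{GC} conditionally on $(\zeta_t)$ to the pairs of sets $(A,A)$, $(A,\R)$ and $(\R,A)$. With high probability, $\hat c(k)$ differs by a small amount from
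\begin{equation*}
\frac1b\sum_{t=1}^{b-k}\E_\eta\big[f(\zeta_t+\sigma\eta_t)f(\zeta_{t+k}+\sigma\eta_{t+k})\big],
\end{equation*}
where $\E_\eta$ integrates over $(\eta_t)$ with $(\zeta_t)$, $A$ and $y$ held fixed. Replacing $\zeta_{t+k}$ by $\zeta_t$ changes this average by at most $2s(\sigma b)^{-1}\sum_t|\zeta_{t+k}-\zeta_t|$. By \eqref{periodic}, this is small with high probability. After the replacement, Lemma \ref{smooth}(1) bounds each term from below by $c\rho(k)^{2s}$.

The exceptional probabilities do not depend on $k$, and $P(E)\geq\epsilon$. So for each $k$ there is an outcome in $E$ at which these estimates hold, and \eqref{noisy} yields $c\rho(k)^{2s}\leq sk^{-1/s}+Cb^{-c}$. Adjusting the constant to cover $k<k_0$, we obtain a $c\in(0,1)$ with
\begin{equation}\label{positive}
\rho(k)\leq C(1+|k|)^{-c}\qquad\text{for }k\in L\Z,\ |k|\leq b/2 .
\end{equation}

\emph{Step 5: All correlations of $(\eta_t)$.} Split $\{k:|k|\leq sb\}$ into at most $C$ sets, each of diameter at most $b/2$ and contained in one residue class modulo $L$. Fix one of these sets and $u\in(0,1]$. Let $S$ consist of its elements with $\rho(k)\geq u$, or else of those with $\rho(k)\leq-u$. By the Cauchy--Schwarz inequality and \eqref{positive},
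\begin{equation*}
u^2|S|^2\leq\Cov\Big(\eta_0,\sum_{k\in S}\eta_k\Big)^2\leq\sum_{k,k'\in S}\rho(k-k')\leq C|S|^{2-c}.
\end{equation*}
Hence at most $Cu^{-2/c}$ lags with $|k|\leq sb$ satisfy $|\rho(k)|\geq u$. Summing over dyadic values of $u$ gives the second inequality in \eqref{structure} for any integer $q>2/c$. \qed

\subsection{Proof of the Main Result}

We treat level and power in two propositions.

\begin{Prop}\label{level}
For $s\geq2$ and $\epsilon>0$ there is a finite $u(s,\epsilon)\geq1$ such that $P(T_{n,s}>u(s,\epsilon))\leq\epsilon$ for all $n$, whenever $\mathbf{H}$ and Assumption \ref{A1} hold with $K\leq s$.
\end{Prop}

\begin{proof}
Constants depend only on $s$ and $\epsilon$. Since $T_{n,s}\leq\sqrt n$, we may assume that $n$ is large. If $P(E_{n,s})<\epsilon$, there is nothing to prove. Otherwise Theorem \ref{inverse} applies, because each set $\{G\leq x\}$ belongs to $\mathcal{A}_s$. We rescale so that $\sigma=1$, write $\rho$ for the correlation function of $(\eta_t)$, and let $\delta=Cb^{-c}\leq1$ be the first bound in \eqref{structure}. We enlarge $q$ so that $cq\geq1$.

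Let $T$ be the ratio in the definition of $T_{n,s}$, without the indicator. Reducing the block length to the nearest multiple of $L$ changes each $W_j$ by at most $C/n$. The original ratio is then at most twice the new one plus $1$. So we may assume that $L$ divides $b$.

Take standard normal variables $Z_1,\ldots,Z_L$, independent of each other and of everything else, and define
\begin{equation*}
V^{(j)}:=\big(\zeta_{(j-1)b+i}+\sqrt\delta\,Z_i\big)_{1\leq i\leq L},\qquad V:=V^{(1)} .
\end{equation*}
By stationarity, $(W_j,V^{(j)})$ has the same law as $(W_1,V)$. Given $(\zeta_t)$ and $(\eta_t)$, the vectors $V^{(j)}$ and $V$ are normal with covariance matrix $\delta I$. Their means differ by a vector of expected length at most $\sqrt L\,\delta$. Consequently,
\begin{equation}\label{TV}
d_{TV}\big(\mathcal{L}(W_j,V),\mathcal{L}(W_1,V)\big)\leq\sqrt{L\delta}.
\end{equation}

We now condition on $V$. For $t\leq2b$, the variable $\zeta_t$ is within $\sqrt{2\delta}$ of a coordinate of $V$ in $L^2$, so its conditional variance is at most $2\delta$. The sequence $(\eta_t)$ is independent of $V$. Thus $\xi_1,\ldots,\xi_{2b}$ are conditionally Gaussian, with correlations satisfying $|\varrho(t,t')|\leq|\rho(t-t')|+2\delta$. In particular,
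\begin{equation}\label{rows}
\sum_{t'=1}^{2b}|\varrho(t,t')|^q\leq C\qquad\text{for all }t\leq2b .
\end{equation}
So at most $Cb$ pairs $(t,t')\in B_1\times B_2$ have $|\varrho(t,t')|>1/2$, and they contribute at most $C/b$ to $W_1$. For every other pair, we split $\sgn(X_{t'}-X_t)$ into its orthogonal projection on the polynomials of degree less than $q$ in $(\xi_t,\xi_{t'})$ and a remainder of norm at most $1$. By (F1), the inner product of two remainders is at most $4^q$ times the sum of the $q$-th powers of the four absolute cross-correlations. Summing with the help of \eqref{rows}, we obtain
\begin{equation*}
W_1=\Pi+R,\qquad\E[R^2\mid V]\leq C/n,
\end{equation*}
where, given $V$, the variable $\Pi$ is a polynomial of degree less than $q$ in $\xi_1,\ldots,\xi_{2b}$.

Let $S=S(V)=(\E[W_1^2\mid V]+1/n)^{1/2}$. We claim that for all sufficiently large $u$
\begin{equation}\label{twosided}
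P(|W_1|>uS)\leq u^{-2},\qquad P\big(|W_1|+n^{-1/2}<S/u\big)\leq Cu^{-1/(2q)} .
\end{equation}
The first inequality is Chebyshev's. The second event is empty unless $S>un^{-1/2}$. In that case the conditional norms satisfy $\|R\|\leq CS/u$ and $\|\Pi\|\geq S/2$. The event then implies $|R|>S/\sqrt u$ or $|\Pi|\leq4\|\Pi\|/\sqrt u$, and the claim follows from Chebyshev's inequality and (F2).

By \eqref{TV}, the bounds \eqref{twosided} hold for each $W_j$, with the same $S(V)$ and an additional error $\sqrt{L\delta}$. A union bound over $j$ gives
\begin{equation*}
P(T>u^2)\leq C\big(u^{-1/(2q)}+\sqrt\delta\big).
\end{equation*}
This is at most $\epsilon$ once $u$ and $n$ exceed bounds that depend only on $s$ and $\epsilon$.
\end{proof}

\begin{Prop}\label{power}
Under Assumptions \ref{A2} and \ref{A3} there is an $s_0$ with the following property. If $s_0\leq s_n=\mathcal{O}(\log n)$, $u_n\geq1$ and $\min\{h_n,1\}/(s_nu_nv_n)\to\infty$, then $P(T_{n,s_n}>u_n)\to1$.
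\end{Prop}

\begin{proof}
Write $s=s_n$. Constants here do not depend on $s$ or $n$. We take $s_0\geq4/\tau$, so that $B_1\cup B_2$ contains no change, and we may assume $\beta<1$.

We first show that $P(E_{n,s})\to1$. Choose $x$ with $p=P(G(\xi_1)\leq x)\in(0,1)$, and put $Y_t=1_{\{G(\xi_t)\leq x\}}$. Let $\Lambda=\sum_{|i|<b}|\gamma(i)|\leq Cb^{1-\beta}$. Fix a lag $k<b$ with $|\gamma(k)|\leq1/2$. The joint covariance matrix of the vectors $(\xi_t,\xi_{t+k})$, $t\leq b-k$, is at most $2\Lambda I$, and its diagonal blocks are at least $I/2$. So (F3) applies with the exponent $4\Lambda$. Let $F_t$ be the centered version of $(Y_t-p)(Y_{t+k}-p)$. By Hoeffding's lemma, $\E\exp(\lambda\sum_tF_t)\leq\exp(2b\Lambda\lambda^2)$ for all real $\lambda$, and hence
\begin{equation*}
P\Big(\Big|\frac1b\sum_{t=1}^{b-k}F_t\Big|>b^{-\beta/4}\Big)\leq2\exp(-cb^{\beta/2}).
\end{equation*}
By (F1), $|\Cov(Y_t,Y_{t+k})|\leq|\gamma(k)|$. In particular, the mean of $Y_1,\ldots,Y_b$ is within $b^{-\beta/4}$ of $p$ with probability tending to $1$. Only finitely many lags have $|\gamma(k)|>1/2$, and $|\hat c(k)|\leq1$ always. So a union bound shows that $|\hat c(k)|\leq Ck^{-\beta/4}$ for all $1\leq k<b$, with probability tending to $1$. This gives $P(E_{n,s})\to1$ if $s_0$ is large enough.

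Next let $\hat P_j$ be the empirical distribution of $(X_t)_{t\in B_j}$, let $P_j=\E\hat P_j$, and put
\begin{equation*}
\vartheta_j:=\iint\sgn(x'-x)\,dP_j(x)\,dP_{j+1}(x').
\end{equation*}
We claim that
\begin{equation}\label{Wconc}
\E|W_j-\vartheta_j|\leq Csv_n .
\end{equation}
For any interval $I$, the Hermite coefficients of orders $1,\ldots,r-1$ of $1_{\{X_t\in I\}}$ vanish. So (F1) gives
\begin{equation}\label{varP}
\Var\hat P_j(I)\leq\frac nb\,v_n^2P_j(I)\leq2sv_n^2P_j(I).
\end{equation}
Partition $\R$ into intervals $I_1<\ldots<I_m$ with $m\leq C/v_n$, each of which is a single point or has $(P_j+P_{j+1})$-mass at most $v_n$. Let $\pi,\pi'\in\R^m$ be the vectors of their masses under $P_j,P_{j+1}$, and let $\pi+e,\pi'+e'$ be the empirical counterparts. By \eqref{varP}, both $\E|e|^2$ and $\E|e'|^2$ are at most $2sv_n^2$.

Replace $\sgn(x'-x)$ by $\sgn(i'-i)$ for $x\in I_i$ and $x'\in I_{i'}$. This changes the kernel only if $i=i'$ and $I_i$ is not a single point. So it changes $\vartheta_j$ by at most $v_n$, and $W_j$ by at most $2v_n+|e|^2+|e'|^2$. With the matrix $J=(\sgn(i'-i))_{i,i'}$, the new difference $W_j-\vartheta_j$ equals
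\begin{equation*}
e^\top J\pi'+\pi^\top Je'+e^\top Je'.
\end{equation*}
Each of the first two terms is a convex combination of differences of empirical errors on two half-lines. By \eqref{varP}, its $L^2$-norm is at most $2\sqrt{2s}\,v_n$. The last term is at most $m|e||e'|$ in absolute value. This proves \eqref{Wconc}.

Since $\vartheta_1=0$ and $v_n\geq n^{-1/2}$, the denominator of $T_{n,s}$ is $\mathcal{O}_P(sv_n)$. For the numerator, let $k\in B_j$ be a change point whose jump $h$ satisfies $|h|=h_n$. For large $n$ we have $2\leq j\leq s-1$, and $B_{j-1}\cup B_j\cup B_{j+1}$ contains no other change. So $P_j$ is a mixture of $P_{j-1}$ and $P_{j+1}$. With independent copies $U,U'$ of $G(\xi_1)$, antisymmetry of the kernel gives
\begin{equation*}
|\vartheta_{j-1}+\vartheta_j|=|\E\sgn(U'+h-U)|\geq P(|U'-U|<h_n)\geq c\min\{h_n,1\}.
\end{equation*}
For the last step, cover a bounded set of probability at least $1/2$ by at most $C/\min\{h_n,1\}$ disjoint half-open intervals of length $\min\{h_n,1\}$, and apply the Cauchy--Schwarz inequality to their probabilities. By \eqref{Wconc}, the numerator is at least $c\min\{h_n,1\}-\mathcal{O}_P(sv_n)$. The proposition follows.
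\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $u_s=u(s,\alpha2^{-s})$. Part (1) follows from Proposition \ref{level} by a union bound. Under Assumption \ref{A2} we have $v_n\to0$, so $h_n/v_n\to\infty$ implies $\min\{h_n,1\}/v_n\to\infty$. Part (2) is then Proposition \ref{power} for one fixed $s\geq\max\{K,s_0\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $s_n\to\infty$ so slowly that $u_n=u(s_n,1/s_n)$ satisfies $s_nu_n\leq\min\{\omega_n,\log n\}^{1/2}$ for large $n$. Reject if $T_{n,s_n}>u_n$. By Proposition \ref{level}, the size is at most $1/s_n$ as soon as $s_n\geq K$. Under Assumption \ref{A2}, $v_n$ decays polynomially, so $\min\{h_n,1\}/v_n\geq\min\{\omega_n,\log n\}$ for large $n$. Proposition \ref{power} applies.
\end{proof}

\subsection{Proof of the Impossibility Result}

We prove Theorem \ref{imposs}. Let $F$ be the distribution function of $e_1$, and let $Z_0,Z_1$ and $\eta_t$, $t\in\Z$, be independent and standard normal. For a positive integer $m$, define
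\begin{gather*}
\zeta_t=m^2\Big(Z_0\cos\frac t{mn}+Z_1\sin\frac t{mn}\Big),\qquad\xi_t=\zeta_t+\eta_t,\\
G(x)=h1_{\{\lfloor x/m\rfloor\text{ is odd}\}}+F^{-1}(mx-\lfloor mx\rfloor),
\end{gather*}
with the convention $F^{-1}(0)=0$. The sequence $(\xi_t)$ is stationary and Gaussian, and $G$ has finitely many monotone pieces on each bounded interval. Setting $G$ to zero outside a large interval changes the law of the sample arbitrarily little in total variation. Hence $\E\varphi(G(\xi_1),\ldots,G(\xi_n))\leq\alpha$.

Let $m\to\infty$ with $n$ fixed. Both $\zeta_t/m$ and $\xi_t/m$ equal $mZ_0+Z_1t/n+o_P(1)$. Modulo $2$, the variable $mZ_0$ converges in law to a variable $U$ that is uniform on $[0,2)$ and independent of $Z_1$. In particular, $\lfloor\xi_t/m\rfloor=\lfloor\zeta_t/m\rfloor$ for all $t\leq n$ with probability tending to $1$. Given $(Z_0,Z_1)$, the fractional parts of the $m\xi_t$ are independent, and their densities converge uniformly to $1$. So the law of the sample converges in total variation to the law of
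\begin{equation*}
\big(e_t+h1_{\{\lfloor U+Z_1t/n\rfloor\text{ is odd}\}}\big)_{t\leq n},
\end{equation*}
with $(e_t)$ independent of $(U,Z_1)$. The expectation of $\varphi$ under this law is therefore at most $\alpha$.

Fix $k<n$. Given $Z_1$ with $|Z_1|\leq1$, the indicators in the last display equal $(1_{\{t>k\}})_{t\leq n}$ with probability $|Z_1|/(2n)$. These events are disjoint for different $k$, and each has probability at least
\begin{equation*}
\frac{\E\big[|Z_1|1_{\{|Z_1|\leq1\}}\big]}{2n}=\frac{1-e^{-1/2}}{\sqrt{2\pi}\,n}\geq\frac1{7n}.
\end{equation*}
Summing over $k$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Arcones} M.~A. Arcones, \emph{Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors}, Ann. Probab. \textbf{22} (1994), 2242--2274.

\bibitem{BT} S.~Bai and M.~S. Taqqu, \emph{On the validity of resampling methods under long memory}, Ann. Statist. \textbf{45} (2017), 2365--2399.

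\bibitem{BTZ} S.~Bai, M.~S. Taqqu and T.~Zhang, \emph{A unified approach to self-normalized block sampling}, Stochastic Process. Appl. \textbf{126} (2016), 2465--2493.

\bibitem{BHKS} I.~Berkes, L.~Horv\'ath, P.~Kokoszka and Q.-M. Shao, \emph{On discriminating between long-range dependence and changes in mean}, Ann. Statist. \textbf{34} (2006), 1140--1165.

\bibitem{Betken} A.~Betken, \emph{Testing for change-points in long-range dependent time series by means of a self-normalized Wilcoxon test}, J. Time Series Anal. \textbf{37} (2016), 785--809.

\bibitem{BW} A.~Betken and M.~Wendler, \emph{Subsampling for general statistics under long range dependence with application to change point analysis}, Statist. Sinica \textbf{28} (2018), 1199--1224.

\bibitem{BM} P.~Breuer and P.~Major, \emph{Central limit theorems for non-linear functionals of Gaussian fields}, J. Multivariate Anal. \textbf{13} (1983), 425--441.

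\bibitem{CW} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. \textbf{8} (2001), 233--248.

\bibitem{CDP} W.-K. Chen, N.~Dafnis and G.~Paouris, \emph{Improved H\"older and reverse H\"older inequalities for Gaussian random vectors}, Adv. Math. \textbf{280} (2015), 643--689.

\bibitem{DRT13} H.~Dehling, A.~Rooch and M.~S. Taqqu, \emph{Non-parametric change-point tests for long-range dependent data}, Scand. J. Stat. \textbf{40} (2013), 153--173.

\bibitem{DRT17} H.~Dehling, A.~Rooch and M.~S. Taqqu, \emph{Power of change-point tests for long-range dependent data}, Electron. J. Stat. \textbf{11} (2017), 2168--2198.

\bibitem{DI} F.~X. Diebold and A.~Inoue, \emph{Long memory and regime switching}, J. Econometrics \textbf{105} (2001), 131--159.

\bibitem{Gowers} W.~T. Gowers, \emph{Decompositions, approximate structure, transference, and the Hahn--Banach theorem}, Bull. Lond. Math. Soc. \textbf{42} (2010), 573--606.

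\bibitem{HM} F.~Heinrichs and F.~Mies, \emph{Self-normalised change point tests that remain pivotal under non-stationarity}, arXiv:2610.39404 (2026).

\bibitem{KR} A.~N. Kolmogorov and Yu.~A. Rozanov, \emph{On strong mixing conditions for stationary Gaussian processes}, Theory Probab. Appl. \textbf{5} (1960), 204--208.

\bibitem{Maruyama} G.~Maruyama, \emph{The harmonic analysis of stationary stochastic processes}, Mem. Fac. Sci. Kyushu Univ. Ser. A \textbf{4} (1949), 45--106.

\bibitem{ARC} C.~Peng, M.~Wu, Q.~Yan, Z.~Shen and J.~Zhang, \emph{ARC: Augmented-rank conformalization for changepoint localization}, arXiv:2608.08424 (2026).

\bibitem{PP18} B.~M. P\"otscher and D.~Preinerstorfer, \emph{Controlling the size of autocorrelation robust tests}, J. Econometrics \textbf{207} (2018), 406--431.

\bibitem{PP16} D.~Preinerstorfer and B.~M. P\"otscher, \emph{On size and power of heteroskedasticity and autocorrelation robust tests}, Econometric Theory \textbf{32} (2016), 261--358.

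\bibitem{Shao} X.~Shao, \emph{A simple test of changes in mean in the possible presence of long-range dependence}, J. Time Series Anal. \textbf{32} (2011), 598--606.

\end{thebibliography}

\end{document}
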